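\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\ovX}{\overline{X}}
\newcommand{\ovO}{\overline{\Omega}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Limits of Adaptive Partitioning for Guaranteed Global Optimization Under Continuous Uncertainty}
\author{Claude}
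\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the cost of minimizing a nonconvex expected value over a box to guaranteed accuracy $\epsilon$, in fixed dimensions. Shao and Scott relaxed such problems by applying Jensen's inequality on a partition of the uncertainty set, and suggested that their uniform partitioning rule uses far more cells than are needed. We show that, for every $C^2$ integrand that is nondegenerate at the global minimizers, spatial branch-and-bound with the uniform rule is optimal up to a factor independent of $\epsilon$. The comparison is with all Jensen relaxations of the integrand, using any convex nodes, any convex cells, and exact envelopes. The order of the optimal number of cells is an explicit sum determined by the objective function. The same sum bounds from below the cost of all zero-error algorithms that know only a bound on the Hessian of the integrand and access it through envelopes, moment bounds, or other globally solved subproblems of bounded size. This second bound holds for small $\epsilon$ and for the worst integrand with a prescribed objective, provided that the objective uses at most half of the Hessian bound and has a minimizer that is not a vertex. Finally, with bounded third derivatives and quadratic growth at a unique minimizer, certifying a solution without its value lowers the cost from $\epsilon^{-d/2}$ to $\epsilon^{-d/4}$ for $d$ random variables. This exponent is optimal in the same model.
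\end{abstract}

\section{Introduction}
This article determines how much work is needed to solve the problem
\begin{equation}
\label{eq:problem}
F^*\equiv\min_{\x\in\ovX}F(\x),\qquad F(\x)\equiv\E[f(\x,\bom)],
\end{equation}
to guaranteed global optimality by convex relaxation. Here, $\ovX\subset\R^n$ is a box, $\bom$ is a vector of $d$ continuous random variables, and $f$ is smooth but need not be convex. Problems of this form occur in process design and in stochastic optimal control \cite{ShaoScott,ShaoRobertsonScott}. Since $F$ rarely has a closed form, standard techniques such as McCormick's \cite{McCormick} apply to $f$ but not to $F$. Sampling methods such as stochastic branch-and-bound \cite{Norkin} avoid this difficulty, but their bounds can be wrong.

Shao and Scott \cite{ShaoScott} obtained guaranteed bounds by extending the partitioned Jensen bounds of convex stochastic programming \cite{BirgeWets,Maggioni}. Given a node $X$ of a spatial branch-and-bound (B\&B) search, they partition the uncertainty set into cells $\Omega_i$, relax $f$ on each $X\times\Omega_i$, and evaluate these relaxations at the conditional means of $\bom$. The result converges quadratically if the cells are uniform and about as wide as $X$. However, this rule spends about $w^{-d}$ cells on a node of width $w$. Shao and Scott considered it likely to be very wasteful, and left adaptive partitioning for later work (see also \cite{ScottShaoTalk}). They also stated, without proof, that deterministic bounds require an exhaustive partition. This raises two questions. How much can be gained by better partitions, better branching, or tighter relaxations of $f$? And how much can be gained by abandoning Jensen's inequality for another guaranteed method?

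Existing lower bounds do not answer these questions. For integration from point values, the worst-case cost $\epsilon^{-d/2}$ for $C^2$ functions is due to Bakhvalov \cite{Bakhvalov}, with the dependence on $d$ settled in \cite{HNUW}. Heinrich and Sindambiwe \cite{Heinrich} treat integrals that depend on a parameter. These results concern the worst member of a class, and they do not allow relaxations, which carry information about $f$ on a whole set. For a fixed function, Davydov \cite{Davydov} showed that piecewise affine approximation on $N$ convex cells saturates at order $N^{-2/d}$. This limits a Jensen relaxation at one point, but does not show how often the cost must be paid during a search.

The closest results on the search itself concern certified optimization of Lipschitz functions from point values. Bachoc, Cesari, and Gerchinovitz \cite{Bachoc} determined its cost for each objective, given some slack in the Lipschitz bound, up to a logarithm that Zhao \cite{Zhao} recently removed. De Montbrun and Gerchinovitz \cite{deMontbrun} allow inexact values whose price depends on their accuracy, and our cost formula has the same layered form as theirs. However, in their model the price is postulated and each evaluation concerns one decision. In \eqref{eq:problem}, the price must be derived, and one partition might serve many decisions at once. Indeed, in the absence of uncertainty, a single exact envelope already gives the optimal value.

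To address both questions, we introduce the sum
\[
S(F,\epsilon)=\sum_X w(X)^{-d},
\]
taken over the dyadic cubes $X$ whose width satisfies $w(X)^2\geq\min_XF-F^*+\epsilon$. B\&B with the uniform rule and second-order relaxations of $f$ uses $O(S(F,\epsilon))$ cells in total (Theorem \ref{thm:upper}). We then prove three results.

First, for each fixed $C^2$ integrand satisfying a nondegeneracy condition, every B\&B search based on Jensen relaxations of $f$ uses at least a constant times $S(F,\epsilon)$ cells (Theorem \ref{thm:jensen}). The nodes and cells may be arbitrary convex sets chosen with full knowledge of $f$, and the relaxations may be exact envelopes.

Second, the same lower bound holds for every algorithm that is never wrong on integrands with a given Hessian bound and that learns about $f$ through subproblems of bounded size (Theorem \ref{thm:oracle}). The algorithm may randomize, change variables, use higher moments, and solve nonconvex subproblems globally at unit cost. Here $\epsilon$ is small, and the hard integrand depends on the algorithm and on $\epsilon$. Its expected value can be any prescribed function that uses at most half of the Hessian bound and has a minimizer other than a vertex.

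Third, an improvement is possible just outside these hypotheses. If third derivatives are bounded and $F$ grows quadratically from a unique minimizer, then bounding differences of $f$ certifies a solution with the square root of the work. The resulting exponent is optimal in the same model (Theorem \ref{thm:smooth}).

The article proceeds as follows. Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and define the cost to be studied. Section \ref{sec:uniform} analyzes the uniform rule. Sections \ref{sec:adaptive} and \ref{sec:general} prove the two lower bounds. Section \ref{sec:smooth} treats smoother integrands, and Section \ref{sec:conclusions} gives conclusions.

\section{Preliminaries}
\label{sec:prelim}
For vectors, $\|\cdot\|$ denotes the maximum norm. The \emph{width} $w(A)$ of a set is its diameter in this norm. A \emph{dyadic cube of level $k\geq0$} is one of the closed cubes of width $2^{-k}$ obtained by repeatedly bisecting all sides of the unit cube. For a $C^\nu$ function $g$ on a box, let
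\[
|g|_\nu\equiv\sup_{\z}\sum_{j_1,\ldots,j_\nu}\big|\partial_{j_1}\cdots\partial_{j_\nu}g(\z)\big|.
\]
Taylor's theorem then gives
\begin{equation}
\label{eq:taylor}
\big|g(\z')-g(\z)-\nabla g(\z)^{\mathrm T}(\z'-\z)\big|\leq\tfrac12|g|_2\|\z'-\z\|^2.
\end{equation}

We use two standard facts. By John's theorem, a compact convex set $B\subset\R^d$ of positive volume contains an ellipsoid of volume at least $d^{-d}\vol(B)$ \cite{Ball}. Moreover, a locally Lipschitz function on an open set is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set \cite{EvansGariepy}.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the dimensions, but never on $\epsilon$.

\section{Problem Statement}
\label{sec:problem}
After rescaling, let $\ovX=[0,1]^n$ and $\ovO=[0,1]^d$ with $n,d\geq1$. Let $\bom$ have a known probability density $p$ on $\ovO$, and let $f:\ovX\times\ovO\to\R$ be $C^2$. As in \cite{ShaoScott}, probabilities and conditional means of cells are taken to be available. For $\epsilon\in(0,1]$, a point $\hat\x\in\ovX$ is \emph{$\epsilon$-optimal} if $F(\hat\x)\leq F^*+\epsilon$.

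The following definition extends the construction in \cite{ShaoScott} from intervals to convex sets.

\begin{definition}
Let $X\subset\ovX$ be compact and convex. Let $\Omega_1,\ldots,\Omega_N$ be compact convex \emph{cells} with disjoint interiors and union $\ovO$. For each $i$, let $f_i^{cv}$ be continuous and convex on $X\times\Omega_i$, with $f_i^{cv}\leq f$. Then
\[
F^{cv}(\x)\equiv\sum_{i=1}^N\Prob(\Omega_i)f_i^{cv}(\x,\bar\bom_i),\qquad\bar\bom_i\equiv\E[\bom|\Omega_i],
\]
is a \emph{Jensen relaxation on $X$ with $N$ cells}. Cells of probability zero are omitted from all such sums.
\end{definition}

By Jensen's inequality, $F^{cv}\leq F$ on $X$.

\begin{definition}
An \emph{$\epsilon$-certificate} is a finite cover of $\ovX$ by compact convex \emph{nodes}, each with a Jensen relaxation satisfying $F^{cv}\geq F^*-\epsilon$ on that node. Its \emph{size} is the total number of cells over all nodes. The smallest size of an $\epsilon$-certificate is denoted by $N(f,\epsilon)$.
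\end{definition}

Suppose that a B\&B search takes its lower bounds from Jensen relaxations and closes the gap to within $\epsilon$. Since every valid upper bound is at least $F^*$, the leaves of its tree form an $\epsilon$-certificate. Thus, $N(f,\epsilon)$ bounds the work of every such search from below. Our first objective is to compare it with the following quantity, which depends on $f$ only through $F$.

\begin{definition}
Let $D(\x)\equiv F(\x)-F^*+\epsilon$. For $\lambda>0$, let $\mathcal T_\lambda$ be the set of dyadic cubes $X\subset\ovX$ with $\min_XD\leq\lambda w(X)^2$, and define
\[
S_\lambda\equiv\sum_{X\in\mathcal T_\lambda}w(X)^{-d},\qquad S(F,\epsilon)\equiv S_1.
\]
\end{definition}

The sum is finite because $D\geq\epsilon$. The value of $\lambda$ affects it only by a constant factor.

\begin{lemma}
\label{lem:lambda}
If $\epsilon\leq\lambda$, then $1\leq S_\lambda\leq S_{4\lambda}\leq(1+2^{n+d})S_\lambda$.
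\end{lemma}
\begin{proof}
We have $\ovX\in\mathcal T_\lambda\subset\mathcal T_{4\lambda}$. If $X\in\mathcal T_{4\lambda}$ has parent $Y$, then $\min_YD\leq4\lambda w(X)^2=\lambda w(Y)^2$, so $Y\in\mathcal T_\lambda$. The $2^n$ children of $Y$ contribute at most $2^{n+d}w(Y)^{-d}$. Hence $S_{4\lambda}\leq1+2^{n+d}S_\lambda$.
\end{proof}

\section{Uniform Partitioning}
\label{sec:uniform}
We use a breadth-first B\&B search that starts from the single node $\ovX$. At level $k$, with $w=2^{-k}$, it computes for each node $X$ a number $L(X)$ and a point $\x_X\in X$ such that
\begin{equation}
\label{eq:bounds}
L(X)+a_k\leq\min_XF\leq F(\x_X)\leq L(X)+a_k+\tau w^2.
\end{equation}
Here $\tau\geq1$ is known. The offset $a_k$ is shared by all nodes of the level and need not be known; it is zero until \S\ref{sec:smooth}. Let $\hat X$ be a node of this level with the least $L$. If $\tau w^2\leq\epsilon$, the search returns $\x_{\hat X}$. Otherwise, it fathoms the nodes with $L(X)>L(\hat X)+\tau w^2$ and splits each remaining node into its $2^n$ children. The analysis follows the usual counting argument for the cluster effect \cite{DuKearfott}.

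\begin{lemma}
\label{lem:search}
The search returns an $\epsilon$-optimal point, and every node that it splits lies in $\mathcal T_{3\tau}$.
\end{lemma}
\begin{proof}
By \eqref{eq:bounds}, $F^*\leq L(\hat X)+a_k+\tau w^2$. A node containing a global minimizer has $L(X)+a_k\leq F^*$, so it is not fathomed. Therefore, every level contains such a node, and
\begin{equation}
\label{eq:best}
F^*-\tau w^2\leq L(\hat X)+a_k\leq F^*.
\end{equation}
It follows that $F(\x_{\hat X})\leq F^*+\tau w^2$, which proves the first claim. If $X$ is split, then $F(\x_X)\leq F^*+2\tau w^2$ and $\epsilon<\tau w^2$, so $D(\x_X)\leq3\tau w^2$.
\end{proof}

To obtain \eqref{eq:bounds} from Jensen relaxations, we make the convergence assumption of \cite{ShaoScott}.

\begin{assumption}
\label{as:scheme}
There is a known $\tau_0$ such that, on every interval $X\times\Omega\subset\ovX\times\ovO$, continuous convex and concave relaxations of $f$ are available that differ by at most $\tau_0w(X\times\Omega)^2$.
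\end{assumption}

McCormick relaxations have this second-order property under standard conditions \cite{Bompadre}. If $|f|_2\leq1$, then by \eqref{eq:taylor} one may also shift the linearization of $f$ at the midpoint by $\pm w(X\times\Omega)^2/8$, which gives $\tau_0=1/4$. The \emph{uniform rule} partitions $\ovO$ into the $w(X)^{-d}$ dyadic cubes of width $w(X)$.

\begin{theorem}
\label{thm:upper}
Under Assumption \ref{as:scheme}, B\&B with the uniform rule produces an $\epsilon$-optimal point and an $\epsilon$-certificate. It uses at most $C\,S(F,\epsilon)$ cells over all visited nodes, where $C$ depends only on $n$, $d$, and $\tau_0$.
\end{theorem}
\begin{proof}
By Theorem 4.4 and Lemma 5.2 in \cite{ShaoScott},
\[
0\leq F(\x)-F^{cv}(\x)\leq\tau_0\Big[w(X)^2+\sum_i\Prob(\Omega_i)w(\Omega_i)^2\Big]=2\tau_0w(X)^2,\quad\forall\x\in X.
\]
Let $\x_X$ minimize $F^{cv}$ on $X$ and set $L(X)=F^{cv}(\x_X)$. Then \eqref{eq:bounds} holds with $a_k=0$ and $\tau=\max\{1,2\tau_0\}$. By \eqref{eq:best}, fathomed nodes have $L(X)\geq F^*$ and nodes of the last level have $L(X)\geq F^*-\epsilon$. Thus, the leaves form a certificate. Every visited node other than $\ovX$ is a child of a cube in $\mathcal T_{3\tau}$, so at most $1+2^{n+d}S_{3\tau}$ cells are used. Repeated use of Lemma \ref{lem:lambda} completes the proof.
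\end{proof}

\section{Adaptive Partitioning}
\label{sec:adaptive}
This section shows that no certificate improves on Theorem \ref{thm:upper} by more than a constant factor. We need $f$ to have some curvature in both of its arguments.

\begin{assumption}
\label{as:nondeg}
Every global minimizer $\x^*$ of $F$ has the following properties.
\begin{enumerate}
\item[(i)] The matrix $\nabla^2_{\bom}f(\x^*,\bom^*)$ is nonsingular at some interior point $\bom^*$ of $\ovO$ near which $p$ is bounded away from zero.
\item[(ii)] If $\bv\neq\mathbf 0$ and $v_j=0$ whenever $\partial_jF(\x^*)\neq0$, then $\bv^{\mathrm T}\nabla^2_{\x}f(\x^*,\bom)\bv>0$ with positive probability.
\end{enumerate}
\end{assumption}

At an interior minimizer, the quadratic form in (ii) has nonnegative mean, so (ii) fails only if the form vanishes almost surely for some $\bv\neq\mathbf 0$. In particular, $\nabla^2F(\x^*)$ may be singular, and there may be infinitely many minimizers.

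The first lemma shows that a node containing a nearly optimal point needs many cells. It is a saturation estimate of the kind proved in \cite{Davydov}. We give a proof that allows indefinite Hessians.

\begin{lemma}
\label{lem:cells}
Under Assumption \ref{as:nondeg}(i), there exist $c_1,\delta>0$ such that every Jensen relaxation on any $X$ with $N$ cells satisfies $F(\x)-F^{cv}(\x)\geq c_1N^{-2/d}$ at all $\x\in X$ with $F(\x)\leq F^*+\delta$.
\end{lemma}
\begin{proof}
Fix a minimizer $\x^*$. Let $\mathcal M$ be a closed ball of matrices centered at $\nabla^2_{\bom}f(\x^*,\bom^*)$ on which $|\det|$ is bounded away from zero. Choose a neighborhood $U$ of $\x^*$ and a cube $R\subset\ovO$ around $\bom^*$ such that $\nabla^2_{\bom}f\in\mathcal M$ on $U\times R$ and $p\geq p_0>0$ on $R$.

Let $\x\in X\cap U$. Since $\bom$ has a density, $\bar\bom_i$ is interior to $\Omega_i$. Hence $f_i^{cv}(\x,\cdot)$ has a supporting affine function $\ell_i$ at $\bar\bom_i$. Then $e_i\equiv f(\x,\cdot)-\ell_i$ is nonnegative on $\Omega_i$, and
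\begin{equation}
\label{eq:gap}
F(\x)-F^{cv}(\x)=\sum_i\int_{\Omega_i}e_i\,p\geq p_0\sum_i\int_{B_i}e_i,\qquad B_i\equiv\Omega_i\cap R.
\end{equation}

If $\vol(B_i)>0$, John's theorem gives an ellipsoid $\mathbf b+A\mathbb B\subset B_i$ with $|\det A|\geq c\vol(B_i)$, where $\mathbb B$ is the Euclidean unit ball. Fix a smooth $\zeta\geq0$ with integral one and support in the interior of $\mathbb B$. Integrating by parts twice,
\[
\int_{\mathbb B}e_i(\mathbf b+A\z)\nabla^2\zeta(\z)\,d\z=A^{\mathrm T}MA,\qquad M\equiv\int_{\mathbb B}\zeta(\z)\nabla^2_{\bom}f(\x,\mathbf b+A\z)\,d\z.
\]
By convexity, $M\in\mathcal M$. The spectral norm of $A^{\mathrm T}MA$ is therefore at least $|\det(A^{\mathrm T}MA)|^{1/d}\geq c|\det A|^{2/d}$. Since $e_i\geq0$ and $\nabla^2\zeta$ is bounded, it follows that
\[
\int_{B_i}e_i\geq|\det A|\int_{\mathbb B}e_i(\mathbf b+A\z)\,d\z\geq c\vol(B_i)^{1+2/d}.
\]
The volumes of the $B_i$ sum to $\vol(R)$. By \eqref{eq:gap} and the convexity of $t\mapsto t^{1+2/d}$, we obtain $F(\x)-F^{cv}(\x)\geq cN^{-2/d}$. Finally, finitely many neighborhoods $U$ cover the compact set of minimizers, and their union contains $\{F\leq F^*+\delta\}$ for some $\delta>0$.
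\end{proof}

The second lemma limits how widely these cells can be shared. Because $f$ is convexified separately on each cell, curvature that cancels in the expected value still weakens the relaxation.

\begin{lemma}
\label{lem:nodes}
Under Assumption \ref{as:nondeg}(ii), there exist $c_2,\rho>0$, independent of $\epsilon$, with the following property. If $\x$ and $\x'$ lie in one node of an $\epsilon$-certificate and $\|\x-\x'\|\leq\rho$, then
\[
c_2\|\x-\x'\|^2\leq D(\x)+D(\x').
\]
\end{lemma}
\begin{proof}
Let $\mathbf m=(\x+\x')/2$ and define
\[
\Gamma(\x,\x')\equiv\E\big[\max\{0,\tfrac12f(\x,\bom)+\tfrac12f(\x',\bom)-f(\mathbf m,\bom)\}\big].
\]
For $\bom\in\Omega_i$, the value $f_i^{cv}(\mathbf m,\bom)$ is at most $f(\mathbf m,\bom)$. By convexity, it is also at most $\frac12f(\x,\bom)+\frac12f(\x',\bom)$. Taking the smaller bound and applying Jensen's inequality on each cell,
\[
F^*-\epsilon\leq F^{cv}(\mathbf m)\leq\tfrac12F(\x)+\tfrac12F(\x')-\Gamma(\x,\x').
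\]
Thus, $2\Gamma(\x,\x')\leq D(\x)+D(\x')$.

If the lemma is false, there are therefore points $\x_k,\x_k'$ with $0<t_k\equiv\|\x_k-\x_k'\|\to0$ such that $F(\x_k)-F^*$, $F(\x_k')-F^*$, and $\Gamma(\x_k,\x_k')$ are all $o(t_k^2)$. Along a subsequence, both points tend to a minimizer $\x^*$, and $(\x_k'-\x_k)/t_k\to\bv\neq\mathbf 0$.

Suppose that $\partial_jF(\x^*)>0$. Then $x_j^*=0$ and, for large $k$, setting the $j$th coordinate of $\x_k$ to zero lowers $F$ by at least $c\,x_{k,j}$. Hence $x_{k,j}=o(t_k^2)$. The same holds for $x'_{k,j}$, so $v_j=0$. The case $\partial_jF(\x^*)<0$ is symmetric. Assumption \ref{as:nondeg}(ii) thus applies to $\bv$. By Taylor's theorem and the uniform continuity of $\nabla^2f$,
\[
t_k^{-2}\,\Gamma(\x_k,\x_k')\to\tfrac18\E\big[\max\{0,\bv^{\mathrm T}\nabla^2_{\x}f(\x^*,\bom)\bv\}\big]>0,
\]
which is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:jensen}
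If $f$ is $C^2$ and satisfies Assumption \ref{as:nondeg}, then there are $c,C>0$, depending on $f$ and $p$, such that
\[
c\,S(F,\epsilon)\leq N(f,\epsilon)\leq C\,S(F,\epsilon),\quad\forall\epsilon\in(0,1].
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} with the relaxations given by \eqref{eq:taylor}. For the lower bound, take any $\epsilon$-certificate. For each $Y\in\mathcal T_1$, choose $\y_Y\in Y$ with $D(\y_Y)\leq w(Y)^2$, and charge $w(Y)^{-d}$ to one node containing $\y_Y$. The total charge is $S(F,\epsilon)$.

Fix a node with $N$ cells that receives some charge. Cover $\ovX$ by $\lceil1/\rho\rceil^n$ boxes of width at most $\rho$. Suppose that two cubes $Y,Y'$ of the same width $w$ are charged to this node and that $\y_Y,\y_{Y'}$ lie in the same box. Lemma \ref{lem:nodes} gives $\|\y_Y-\y_{Y'}\|\leq w\sqrt{2/c_2}$. Consequently, the node is charged by at most $C_0$ cubes of each width, where $C_0$ depends only on $n$, $\rho$, and $c_2$. If $Y$ is a smallest such cube, summing the geometric series bounds the charge by $2C_0w(Y)^{-d}$.

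If $w(Y)^2\leq\delta$, then Lemma \ref{lem:cells} gives
\[
c_1N^{-2/d}\leq F(\y_Y)-F^{cv}(\y_Y)\leq D(\y_Y)\leq w(Y)^2,
\]
so $N\geq c_1^{d/2}w(Y)^{-d}$. Otherwise, $N\geq1\geq\delta^{d/2}w(Y)^{-d}$. In both cases $N$ is at least a constant times the charge. Summing over the nodes proves the result.
\end{proof}

\begin{exm}
\label{ex:family}
Let $\bom$ be uniform, let $G:\ovX\to\R$ satisfy $|G|_2\leq1/2$, and define
\[
f(\x,\bom)\equiv G(\x)+(2\omega_1-1)\sum_{j=1}^nx_j^2+\sum_{j=1}^d\big(\omega_j^2-\tfrac13\big).
\]
Then $F=G$ and $\nabla^2_{\bom}f=2I$. Moreover, $\bv^{\mathrm T}\nabla^2_{\x}f\,\bv\geq\frac12\|\bv\|^2$ when $\omega_1\geq3/4$, so $\Gamma(\x,\x')\geq\|\x-\x'\|^2/64$. Both lemmas therefore hold with constants independent of $G$, and the constants in Theorem \ref{thm:jensen} depend only on $n$ and $d$.

For instance, let $G(\x)=\frac1{4n}\sum_{j>\kappa}(x_j-\frac12)^2$ with $0\leq\kappa\leq n$, so that the minimizers form a set of dimension $\kappa$. Then $\mathcal T_1$ contains $\Theta(w^{-\kappa})$ cubes of each dyadic width $w\geq\sqrt\epsilon$. For this fixed cubic polynomial $f$,
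\[
N(f,\epsilon)=\Theta\big(\epsilon^{-(\kappa+d)/2}\big).
\]
Thus, the cost of partitioning multiplies the cost of covering the minimizers, even though $F$ is convex. \qed
\end{exm}

\begin{exm}
Example 2 of \cite{ShaoScott} has $f(x,\omega)=[(\omega-10)^2\ln x+(x-5)^2]/\omega$, with $x\in[24,26]$ and $\omega$ uniform on $[10,13]$. Here $\partial_xf>0$, so condition (ii) is vacuous, and $\partial_\omega^2f=2[100\ln x+(x-5)^2]/\omega^3>0$. After rescaling, $\mathcal T_1$ has $\Theta(1)$ cubes of each dyadic width $w\geq\sqrt\epsilon$. Hence $N(f,\epsilon)=\Theta(\epsilon^{-1/2})$, and the uniform rule attains this order. \qed
\end{exm}

\begin{remark}
Neither part of Assumption \ref{as:nondeg} can be omitted. Let $\bom$ be uniform. For $f=\sum_j(x_j-\frac12)^2$, only (i) fails, and $N(f,\epsilon)=1$. For $f=\sum_j\omega_j^2$, only (ii) fails, and one node with $O(\epsilon^{-d/2})$ cells suffices although $S(F,\epsilon)=\Theta(\epsilon^{-(n+d)/2})$.
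\end{remark}

\section{General Bounding Methods}
\label{sec:general}
Theorem \ref{thm:jensen} leaves room for other guaranteed methods. One could adapt the transformations of random variables in \cite[\S6]{ShaoScott} to the integrand. One could also use higher moments or groups of scenarios \cite{Maggioni}. This section shows that, when only second derivatives are controlled and the subproblems have bounded size, these devices cannot improve the order of the guarantee in Theorem \ref{thm:upper}.

\subsection{Bounding Queries}
We describe all of these devices by one generalized moment problem. Let $Jf\equiv(f,\nabla f,\nabla^2f)$.

\begin{definition}
A \emph{query} consists of a compact metric space $Z$, continuous maps $\psi_1,\ldots,\psi_q:Z\to\ovX\times\ovO$ and $\bu:Z\to\R^m$, a point $\y\in\conv\bu(Z)$, and a continuous real function $H$. Its \emph{size} is $q(m+2)$. Define
\begin{align*}
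H_f(z)&\equiv H\big(z,Jf(\psi_1(z)),\ldots,Jf(\psi_q(z))\big),\\
V_f(\y)&\equiv\min\Big\{\int H_f\,d\mu:\ \mu\text{ is a probability measure on }Z,\ \int\bu\,d\mu=\y\Big\}.
\end{align*}
An \emph{answer} consists of $V_f(\y)$, an optimal $\mu$ supported on at most $m+2$ points $z$, the data $Jf(\psi_j(z))$ at these points, and a subgradient of $V_f$ at $\y$. The subgradient may be omitted if $V_f$ is not Lipschitz on its domain near $\y$.
\end{definition}

The graph of $V_f$ is the lower boundary of the compact convex set $\conv\{(\bu(z),H_f(z)):z\in Z\}$. Hence $V_f$ is convex and lower semicontinuous, and the required $\mu$ exists by Carath\'eodory's theorem.

If $Z$ is a convex subset of $\ovX\times\ovO$, the maps $\psi_1$ and $\bu$ are the identity, and $H_f=f$, then $V_f$ is the convex envelope of $f$ on $Z$. Other choices of $\psi_1$ give envelopes after a change of variables. Taking monomials for $\bu$ gives the best bounds obtainable from the corresponding moments. With $m=0$, a query is a global minimization. It can find the exact minimum of a Hessian entry over a set, or solve a Lagrangian subproblem with $q$ scenarios. Evaluating $Jf$ at a point is a query of size two.

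\begin{definition}
Fix an integer $r\geq2$. An \emph{algorithm} knows $p$ and $\epsilon$, and learns about $f$ only through adaptively chosen queries of size at most $r$. It may make random choices, and all other computation is free. It is \emph{zero-error} on a class if, for each $f$ in the class and each rule for selecting answers, it halts with an $\epsilon$-optimal point with probability one. Its \emph{cost} on $f$ is the supremum over such rules of the expected number of queries.
\end{definition}

An algorithm is not required to report the optimal value. We consider the classes
\[
\mathcal C_2\equiv\{f\in C^2:|f|_2\leq1\},\qquad\mathcal C_3\equiv\{f\in C^3:|f|_2\leq1,\ |f|_3\leq1\}.
\]
With midpoint linearizations, Theorem \ref{thm:upper} gives a deterministic zero-error algorithm on $\mathcal C_2$ of cost at most $C\,S(F,\epsilon)$.

\subsection{Integrands with a Prescribed Expected Value}
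As in \cite{Bakhvalov}, the hard integrands are sums of bumps with unknown signs. For a cube $Q$ with midpoint $\mathbf b$, let
\[
\phi_Q(\z)\equiv\prod_j\max\big\{0,\,1-4(z_j-b_j)^2/w(Q)^2\big\}^4.
\]
This function is $C^3$. Its derivatives of order $\nu\leq3$ are $O(w(Q)^{-\nu})$ and vanish outside the interior of $Q$.

\begin{lemma}
\label{lem:bumps}
There exist $\alpha,h_0\in(0,1]$, depending only on $p$ and $r$, with the following property. For each $h=2^{-k}\leq h_0$, there are distinct dyadic cubes $Q_1,\ldots,Q_K\subset\ovO$ of width $h$ and functions $\chi_i=\theta_i\phi_{Q_i}$ with $\theta_i\in(0,1]$ such that $K$ is divisible by $8$ and
\[
K\geq\max\{\alpha h^{-d},8r\},\qquad\E[\chi_i(\bom)]=\alpha^2/K.
\]
\end{lemma}
\begin{proof}
Let $\eta=\int\phi_{\ovO}$ and $A=\{p>1/2\}$, and note that $\vol(A)>0$. Call a dyadic cube $Q$ \emph{good} if $\E[\phi_Q(\bom)]\geq\eta w(Q)^d/2$. As $Q$ shrinks to a Lebesgue point $\z$ of $p$, we have $w(Q)^{-d}\E[\phi_Q(\bom)]\to\eta p(\z)$. By Fatou's lemma, there are at least $\vol(A)h^{-d}/2$ good cubes of width $h$ for all small $h$. Set $\alpha=\min\{\eta/2,\vol(A)/4\}$, and discard at most seven good cubes to make their number $K$ divisible by $8$. For small $h$, the bound on $K$ holds, and $\theta_i\equiv\alpha^2/(K\E[\phi_{Q_i}(\bom)])\leq1$.
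\end{proof}

A \emph{block} $b$ consists of a \emph{profile} $\varphi_b\in C^3(\ovX)$ and a dyadic width $h_b\leq h_0$, together with the $K_b$ functions $\chi_{b,i}$ from Lemma \ref{lem:bumps}. Take a $C^2$ function $G$ on $\ovX$ with minimum $G^*$, and finitely many blocks whose profiles have disjoint supports. For each vector $s$ of signs $s_{b,i}\in\{-1,1\}$, define
\[
f_s(\x,\bom)\equiv G(\x)+\sum_b\varphi_b(\x)\sum_{i=1}^{K_b}s_{b,i}\chi_{b,i}(\bom).
\]
If $\bar s_b$ is the average sign in block $b$, then
\begin{equation}
\label{eq:mean}
\E[f_s(\x,\bom)]=G(\x)+\alpha^2\sum_b\bar s_b\varphi_b(\x).
\end{equation}
We call $s$ \emph{balanced} if every $\bar s_b$ is zero. In that case, the expected value is exactly $G$. We call $b$ \emph{critical at $\hat\x$} if $\hat\x$ fails to be $\epsilon$-optimal for at least one of the two functions $G\pm\frac12\alpha^2\varphi_b$.

The next lemma is the main step. Although a query can depend on all of the signs, only a bounded number must be inspected on average in order to answer it. The proof represents answers by decision lists \cite{Rivest}, a device familiar from the query complexity of NP oracles \cite{Goos}. An extra argument is needed for subgradients.

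\begin{lemma}
\label{lem:simulation}
If an algorithm is zero-error on the family $\{f_s\}$, then for some balanced $s$ its cost on $f_s$ is at least
\[
\frac1{16r4^r}\ \min_{\hat\x\in\ovX}\ \sum_{b\text{ critical at }\hat\x}K_b.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: values and measures.} Fix a query, write $V_s=V_{f_s}$, and take any $\y'\in\conv\bu(Z)$. For each sign vector $t$, choose an optimal measure $\mu_t$ for $V_t(\y')$ supported on at most $m+2$ points. At any one point, $Jf_s$ depends on at most one sign. Therefore, the data $Jf_s(\psi_j(z))$ on the support of $\mu_t$ depend only on the signs of $s$ in a set $I_t$ of at most $r$ indices.

List all sign vectors $t$ in nondecreasing order of $V_t(\y')$. Let $\pi(s)$ be the first $t$ that agrees with $s$ on $I_t$. It exists and appears no later than $s$. For $t=\pi(s)$,
\[
V_s(\y')\leq\int H_{f_s}\,d\mu_t=\int H_{f_t}\,d\mu_t=V_t(\y')\leq V_s(\y').
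\]
Thus, $V_s(\y')=V_{\pi(s)}(\y')$, and $\mu_{\pi(s)}$ is optimal for $s$. Taking $\y'=\y$, we see that $\pi(s)$ determines every part of a valid answer except the subgradient.

\emph{Step 2: subgradients.} If $\conv\bu(Z)$ is a point, return zero and put $\pi'=\pi$. Otherwise, work in its affine hull. The finitely many $V_s$ are locally Lipschitz on the relative interior of their common domain. Outside a null set, they are all differentiable, and $V_s=V_t$ at a point implies $\nabla V_s=\nabla V_t$ there. Choose $\y_k\to\y$ in the relative interior and outside this null set, and carry out Step 1 at each $\y_k$.

There are only finitely many possible orderings and index sets. After passing to a subsequence, they do not depend on $k$ and define a single map $\pi'$. We may also assume that each sequence $\nabla V_s(\y_k)$ either converges or tends to infinity in norm. Return its limit if there is one. This limit is a subgradient at $\y$ by lower semicontinuity, and it exists whenever $V_s$ is Lipschitz near $\y$. Since $V_s(\y_k)=V_{\pi'(s)}(\y_k)$, we have $\nabla V_s(\y_k)=\nabla V_{\pi'(s)}(\y_k)$ for all $k$. We have therefore fixed a rule for valid answers under which each answer is determined by $\pi(s)$ and $\pi'(s)$.

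\emph{Step 3: reading signs.} Fix an outcome of the algorithm's random choices for which it halts and is correct on every $f_s$ under this rule. Almost every outcome qualifies, because the family is finite. We simulate the algorithm by reading signs of $s$, remembering them from one query to the next.

To find $\pi(s)$, take the first $t$ in the list that is not contradicted on $I_t$ by a known sign, and read the unknown signs in $I_t$. Call this a \emph{round}. If they all agree with $t$, the round \emph{succeeds} and $\pi(s)=t$. Otherwise, begin another round. Find $\pi'(s)$ in the same way. In addition, after each round, read in full every block in which more than one eighth of the signs are known.

Let $s$ be uniformly distributed over the balanced vectors. Given the signs read so far, it is uniform over their balanced completions. At the start of a round, each block is either fully known or has at most $K_b/8$ known signs. Since $r\leq K_b/8$, fewer than $K_b/4$ signs of a block are known whenever another is read during the round. Each value of the new sign therefore has conditional probability at least $(K_b/2-K_b/4)/K_b=1/4$. Hence every round succeeds with conditional probability at least $4^{-r}$.

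Let $\bar Q$ be the number of queries averaged over balanced $s$. Each query accounts for two successes, so the expected number of rounds is at most $2\cdot4^r\bar Q$. Each round reads at most $r$ signs, and completing blocks multiplies the total by at most eight. The expected number of signs read is thus at most $16r4^r\bar Q$.

\emph{Step 4: critical blocks.} Let $s$ be balanced and let $\hat\x$ be the output. If block $b$ has not been read in full, then at most $K_b/8$ of its signs are known. Its unread signs can be changed to give $\bar s_b=1/2$, and also to give $\bar s_b=-1/2$, without affecting the simulation. By \eqref{eq:mean} and correctness, $b$ is not critical at $\hat\x$. Thus, every critical block is read in full. Comparing with Step 3 and averaging over the algorithm's random choices proves the lemma.
\end{proof}

\subsection{The Lower Bound}
We first apply Lemma \ref{lem:simulation} to a single block that tilts the objective near a minimizer.

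\begin{lemma}
\label{lem:tilt}
Let $\nu\in\{2,3\}$. There are $c,\epsilon_0>0$, depending only on $n$, $d$, $p$, and $r$, with the following property. Suppose that $|G|_2,|G|_\nu\leq1/2$, that $G$ has a global minimizer that is not a vertex of $\ovX$, and that $\epsilon\leq\epsilon_0$. Then every zero-error algorithm on $\mathcal C_\nu$ has cost at least $c\,\epsilon^{-d/(2\nu-2)}$ on some $f\in\mathcal C_\nu$ with expected value $G$.
\end{lemma}
\begin{proof}
Choose a minimizer $\x^*$ and an index $j$ with $0<x_j^*<1$, so that $\partial_jG(\x^*)=0$. Use one block of width $h$ with profile
\[
\varphi(\x)=\beta h^\nu\sin\big((x_j-x_j^*)/h\big).
\]
By the product rule, all $f_s$ lie in $\mathcal C_\nu$ if $\beta\in(0,1]$ is small enough in terms of $n$ and $d$. Put $\gamma=\alpha^2\beta/2$, $t=\gamma h^{\nu-1}$, and $G_\pm=G\pm\frac12\alpha^2\varphi$.

Since $t\leq h/2\leq1/2$, the coordinate $x_j^*$ can be moved by $t$ in at least one direction. This raises $G$ by at most $t^2/4$, while at the new point $\frac12\alpha^2|\varphi|=\gamma h^\nu\sin(t/h)\geq t^2/2$. Thus, one of $G_\pm$ has minimum at most $G^*-t^2/4$. The other has minimum at most $G^*$, because $\varphi(\x^*)=0$. Since $G_+(\hat\x)+G_-(\hat\x)\geq2G^*$, the block is critical at every $\hat\x$ once $t^2>8\epsilon$.

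The smallest dyadic $h$ satisfying this inequality has $h\leq C\epsilon^{1/(2\nu-2)}$, which is at most $h_0$ for small $\epsilon$. Lemmas \ref{lem:bumps} and \ref{lem:simulation} give the result.
\end{proof}

\begin{theorem}
\label{thm:oracle}
There are $c,\epsilon_0>0$, depending only on $n$, $d$, $p$, and the query size bound $r$, with the following property. Suppose that $|G|_2\leq1/2$, that $G$ has a global minimizer that is not a vertex of $\ovX$, and that $\epsilon\leq\epsilon_0$. Then every zero-error algorithm on $\mathcal C_2$ has cost at least $c\,S(G,\epsilon)$ on some $f\in\mathcal C_2$ satisfying
\[
\E[f(\x,\bom)]=G(\x),\quad\forall\x\in\ovX.
\]
\end{theorem}
\begin{proof}
For a dyadic cube $X$, let $2X$ be the concentric cube of twice the width. If $w(X)\leq h_0$, associate with $X$ a block of width $w(X)$ and profile $\varphi_X=\beta w(X)^2\phi_{2X}$. For small enough $\beta\in(0,1]$, depending only on $n$ and $d$, any such blocks with disjoint supports give $f_s\in\mathcal C_2$ for all $s$. Set $\lambda=\frac14\alpha^2\beta(3/4)^{4n}$. Since $\phi_{2X}\geq(3/4)^{4n}$ on $X$,
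\begin{equation}
\label{eq:dip}
\tfrac12\alpha^2\varphi_X(\x)\geq2\lambda w(X)^2,\quad\forall\x\in X.
\end{equation}

Assume that $\epsilon\leq\lambda$, and form $\mathcal T_\lambda$ for the objective $G$. Go through its cubes of width at most $h_0$ from smallest to largest. Select $X$ if $2X$ is disjoint from the doubles of all cubes selected earlier, and let $\mathcal A$ be the selected family. If $w(Y)\geq w(X)$ and $2Y$ meets $2X$, then the midpoints are within $2w(Y)$ of each other. For a given $X$, there are at most $5^n$ such cubes $Y$ of each width, and their terms $w(Y)^{-d}$ sum to at most $2\cdot5^nw(X)^{-d}$. Every cube considered is such a $Y$ for some $X\in\mathcal A$. The cubes wider than $h_0$ contribute at most a constant to $S_\lambda$. By Lemma \ref{lem:lambda},
\begin{equation}
\label{eq:packing}
\sum_{X\in\mathcal A}w(X)^{-d}\geq c\,S(G,\epsilon)-C.
\end{equation}

Use the blocks associated with $\mathcal A$. Each $X\in\mathcal A$ contains a point where $G\leq G^*-\epsilon+\lambda w(X)^2$. By \eqref{eq:dip}, the minimum of $G-\frac12\alpha^2\varphi_X$ is less than $G^*-\epsilon$. Outside $2X$, this function is at least $G^*$. Therefore, at any $\hat\x$, all blocks but at most one are critical. Moreover, every $X\in\mathcal T_\lambda$ has $w(X)^{-d}\leq\epsilon^{-d/2}$.

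By \eqref{eq:packing} and Lemmas \ref{lem:bumps} and \ref{lem:simulation}, the cost on some balanced $f_s$ is at least $c'S(G,\epsilon)-C'\epsilon^{-d/2}$, for constants $c',C'>0$. If $c'S(G,\epsilon)\geq2C'\epsilon^{-d/2}$, this proves the theorem. Otherwise, the theorem follows from Lemma \ref{lem:tilt} with $\nu=2$.
\end{proof}

\begin{remark}
Some bound on the query size is necessary, since one query of size $O(\epsilon^{-d/2})$ can minimize an entire quadrature approximation of $F$. The condition on vertices cannot be dropped either. If $f\in\mathcal C_2$ has expected value $3\sum_jx_j$, then one gradient evaluation proves that the origin is optimal. Finally, Theorem \ref{thm:oracle} does not cover methods that inspect a formula for $f$, whereas Theorem \ref{thm:jensen} places no restriction on how a certificate is found.
\end{remark}

\section{Smoother Integrands}
\label{sec:smooth}
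The preceding bounds apply when $f$ itself is relaxed, or when only second derivatives are controlled. We now remove both restrictions by bounding $f(\x,\bom)-f(\y,\bom)$ for a nearby reference point $\y$. This is a deterministic counterpart of the use of common random numbers to estimate optimality gaps \cite{Mak}.

\begin{theorem}
\label{thm:smooth}
There is a deterministic zero-error algorithm on $\mathcal C_3$, using only values of $f$, with the following property. If $F(\x)\geq F^*+\sigma\|\x-\x^*\|^2$ on $\ovX$ for some $\x^*$ and $\sigma>0$, then its cost is at most $C\epsilon^{-d/4}$, where $C$ depends only on $n$, $d$, and $\sigma$.

Conversely, let $|G|_2,|G|_3\leq1/2$, and let $G$ have a global minimizer that is not a vertex. For fixed $p$ and $r$ and all small $\epsilon$, every zero-error algorithm on $\mathcal C_3$ has cost at least $c\,\epsilon^{-d/4}$ on some $f\in\mathcal C_3$ with expected value $G$.
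\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{lem:tilt} with $\nu=3$. For the upper bound, run the search of \S\ref{sec:uniform}. At level $k$, with $w=2^{-k}$, let $W\geq w$ be the width of the union of the current nodes, and let $\y$ be a point of this union. Partition $\ovO$ into dyadic cubes of the largest width $h$ with $Wh^2\leq w^2$. Since $w/\sqrt W\leq1$, we have $h>w/(2\sqrt W)$. For each vertex $\bv$ of each node, compute
\[
A(\bv)\equiv\sum_i\Prob(\Omega_i)\big[f(\bv,\bar\bom_i)-f(\y,\bar\bom_i)\big].
\]
Since $|f|_3\leq1$, we have $|f(\bv,\cdot)-f(\y,\cdot)|_2\leq W$. Applying \eqref{eq:taylor} at the conditional means gives
\[
|A(\bv)+F(\y)-F(\bv)|\leq Wh^2/2\leq w^2/2.
\]

Any $\x$ in a node $X$ is a convex combination of its vertices. Expanding $F$ at $\x$ and using $|F|_2\leq1$ shows that some vertex has $F(\bv)\leq F(\x)+w^2/2$. Let $\x_X$ be a vertex of $X$ minimizing $A$, and set $L(X)=A(\x_X)-w^2$. Then \eqref{eq:bounds} holds with $a_k=F(\y)$ and $\tau=3/2$. By Lemma \ref{lem:search}, the algorithm is correct on all of $\mathcal C_3$.

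Under the growth condition, Lemma \ref{lem:search} places every visited node of width $w$ within distance $Cw$ of $\x^*$. Hence each level has at most $C$ nodes, $W\leq Cw$, and the level costs at most $Ch^{-d}\leq Cw^{-d/2}$. The last level has $w^2\geq\epsilon/6$, so the total cost is at most $C\epsilon^{-d/4}$.
\end{proof}

For a suitable multiple of the integrand in Example \ref{ex:family} with $\kappa=0$, this algorithm needs $O(\epsilon^{-d/4})$ evaluations, while every Jensen certificate needs at least $c\,\epsilon^{-d/2}$ cells. The saving is possible because the offset $F(\y)$ is never computed.

\section{Conclusions}
\label{sec:conclusions}
In this article, we determined the cost of global optimization with Jensen relaxations, up to factors independent of the tolerance, for every nondegenerate $C^2$ integrand on a box. The uniform rule of Shao and Scott attains this cost. Adaptive convex partitions, other branching rules, and tighter relaxations of the integrand can therefore improve only the constant. Under the hypotheses of Theorem \ref{thm:oracle}, the same guarantee is optimal among zero-error algorithms that use subproblems of bounded size. With bounded third derivatives and quadratic growth, the exponent can be halved by certifying a solution without its value, and it cannot be lowered further on that class.

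Our constants can vary exponentially or faster with the dimensions, so adaptive partitioning may still give large savings in practice. The lower bounds also do not apply to methods that accept a positive probability of error, or to higher-order rules that exploit more derivatives. Determining the dependence on the dimensions, and extending the bounds to expected-value constraints, are natural next steps.

\begin{thebibliography}{99}
\footnotesize
\bibitem{ShaoScott} Shao, Y., Scott, J.K.: Convex relaxations for global optimization under uncertainty described by continuous random variables. arXiv:1709.08780 (2017)
\bibitem{ShaoRobertsonScott} Shao, Y., Robertson, D., Scott, J.K.: Convex relaxations for nonlinear stochastic optimal control problems. arXiv:1711.08851 (2017)
\bibitem{McCormick} McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. 10, 147--175 (1976)
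\bibitem{Norkin} Norkin, V.I., Pflug, G.C., Ruszczy\'nski, A.: A branch and bound method for stochastic global optimization. Math. Program. 83, 425--450 (1998)
\bibitem{BirgeWets} Birge, J.R., Wets, R.J.-B.: Designing approximation schemes for stochastic optimization problems, in particular for stochastic programs with recourse. Math. Program. Study 27, 54--102 (1986)
\bibitem{Maggioni} Maggioni, F., Spinelli, A.: A survey on bounding techniques for stochastic optimization problems. arXiv:2612.50172
\bibitem{ScottShaoTalk} Scott, J.K., Shao, Y.: Guaranteed global optimization of expected-value minimization problems with continuous random variables. AIChE Annual Meeting, paper 522g (2017)
\bibitem{Bakhvalov} Bakhvalov, N.S.: On the approximate calculation of multiple integrals. J. Complexity 31, 502--516 (2015). Russian original 1959
\bibitem{HNUW} Hinrichs, A., Novak, E., Ullrich, M., Wo\'zniakowski, H.: Product rules are optimal for numerical integration in classical smoothness spaces. arXiv:1604.00261 (2016)
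\bibitem{Heinrich} Heinrich, S., Sindambiwe, E.: Monte Carlo complexity of parametric integration. J. Complexity 15, 317--341 (1999)
\bibitem{Davydov} Davydov, O.: Approximation by piecewise constants on convex partitions. J. Approx. Theory 164, 346--352 (2012)
\bibitem{Bachoc} Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. Adv. Neural Inf. Process. Syst. 34 (2021)
\bibitem{Zhao} Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
\bibitem{deMontbrun} de Montbrun, \'E., Gerchinovitz, S.: Certified multi-fidelity zeroth-order optimization. SIAM/ASA J. Uncertain. Quantif. 12, 1135--1164 (2024)
\bibitem{Ball} Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1--58. Cambridge University Press (1997)
\bibitem{EvansGariepy} Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)
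\bibitem{DuKearfott} Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. 5, 253--265 (1994)
\bibitem{Bompadre} Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. 52, 1--28 (2012)
\bibitem{Rivest} Rivest, R.L.: Learning decision lists. Mach. Learn. 2, 229--246 (1987)
\bibitem{Goos} G\"o\"os, M., Kamath, P., Pitassi, T., Watson, T.: Query-to-communication lifting for $\mathrm{P}^{\mathrm{NP}}$. Comput. Complexity 28, 113--144 (2019)
\bibitem{Mak} Mak, W.-K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. 24, 47--56 (1999)
\end{thebibliography}

\end{document}
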